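\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{bigthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\setminus}

\title{Stretching Pseudolines with Hyperplane Neural Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The regions of a simple pseudoline arrangement form a combinatorial code whose polar complex is shellable. We ask when this code is a stable hyperplane code, allowing a convex input space of any dimension. We prove that extra input dimensions realize some arrangements that cannot be stretched in the plane, and we determine how many, up to a constant factor in the exponent. For $d\ge2$, the number of codes of $n$ pseudolines with a stable realization in $\R^d$ is $2^{\Theta(\min\{d,\log n\}\,n\log n)}$, uniformly in $d$. Thus $2^{\Theta(n\log^2n)}$ of the $2^{\Theta(n^2)}$ pseudoline codes are stable hyperplane codes, while only $2^{\Theta(n\log n)}$ are stretchable.
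\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A \emph{code} on $n$ neurons is a collection $\cC\subseteq2^{[n]}$ of \emph{codewords}, where $[n]=\{1,\dots,n\}$. A one-layer feedforward network produces the code of $n$ half-spaces restricted to a convex set of inputs \cite{GI}. Itskov, Kunin and Rosen \cite{IKR} studied the \emph{stable} hyperplane codes, those for which the hyperplanes meet generically inside the input set. They proved that the polar complex of such a code is shellable, and they read a lower bound on the dimension of the input space from its links. In other terminology, these codes are the realizable lopsided sets of Lawrence \cite{Lawrence}, a special case of realizable complexes of oriented matroids \cite{COM}.

The simplest hyperplane codes are drawn as straight chords in a disc. If the chords may bend, while each pair still crosses exactly once and no three meet, the picture becomes a simple pseudoline arrangement. The polar complex remains shellable, and the dimension bound of \cite{IKR} remains equal to $2$. Most such arrangements cannot be straightened in the plane \cite{GP,Knuth}. A network, however, is not confined to two inputs. This raises the following question: Can additional input dimensions stretch a non-stretchable pseudoline arrangement, and if so, how often?

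Known results point towards a negative answer. Chalopin, Chepoi and Knauer \cite[Remark 11]{CCK} observed that a convex set never helps to realize \emph{all} the covectors of an oriented matroid. Kunin, Lienkaemper and Rosen \cite{KLR} attach to a uniform oriented matroid of rank three a different code, which is convex only when the matroid is representable. We show that the answer for the code of regions is nevertheless positive. The logarithm of the number of pseudoline codes with a stable realization in $\R^d$ has order $dn\log n$ for $2\le d\le\log n$, and order $n\log^2n$ for all larger $d$. Throughout, logarithms have base $2$.

Section~\ref{S:background} contains the definitions. In Section~\ref{S:chambers} we describe pseudoline codes by their chambers and recall why their polar complexes are shellable. The main results are stated in Section~\ref{S:main} and compared with earlier work in Section~\ref{S:discussion}. Their proofs occupy Section~\ref{S:proofs}.

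\section{Background}\label{S:background}

\subsection{Stable hyperplane codes and input dimension}

Let $f_1,\dots,f_n$ be non-constant affine functions on $\R^d$, with zero sets $\cH=\{H_1,\dots,H_n\}$, and let $X\subseteq\R^d$ be open and convex. The \emph{word} of a point $p$ is $\{i\mid f_i(p)>0\}$, and $\code(\cH,X)$ is the set of words of points of $X$. We say that a word is attained \emph{strictly} at $p$ if, in addition, no $f_i$ vanishes at $p$.

\begin{defn}[\cite{IKR}]
The pair $(\cH,X)$ is \emph{stable} if $\bigcap_{i\in\sigma}H_i$ has dimension $d-|\sigma|$ whenever it meets $X$. The code of a stable pair is a \emph{stable hyperplane code}.
\end{defn}

In a stable pair every codeword is attained strictly \cite[Lemma 2.4]{IKR}. The \emph{input dimension} of a stable hyperplane code is the least $d$ for which it has a stable realization in $\R^d$. Multiplying $X$ by a line gives a stable realization in each higher dimension.

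The \emph{polar complex} $\Gamma(\cC)$ has vertices among $1,\dots,n,\bar1,\dots,\bar n$, and has the facet $\sigma\sqcup\overline{[n]\sm\sigma}$ for each $\sigma\in\cC$. It is \emph{shellable} if its facets can be ordered so that, among the faces which each facet adds to its predecessors, there is a unique minimal one. A set $S\subseteq[n]$ is \emph{shattered} by $\cC$ if every subset of $S$ has the form $\sigma\cap S$ with $\sigma\in\cC$.

\subsection{Pseudoline codes}

\begin{defn}
A \emph{pseudochord arrangement} consists of $n$ simple arcs in a closed disc, labeled by $[n]$, each with a chosen positive side. Each arc meets the boundary circle exactly in its two endpoints, and the $2n$ endpoints are distinct. Two arcs meet at most once, and cross where they meet; no three arcs share a point. The word of a region is the set of arcs that have it on their positive side, and the set of these words is a \emph{pseudochord code}.

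If every two arcs cross, we call the arrangement a \emph{pseudoline arrangement} and its code a \emph{pseudoline code}. A pseudoline code is \emph{stretchable} if it is the code of $n$ straight lines in general position in $\R^2$.
\end{defn}

In particular, all our arrangements are simple. A stretchable code has input dimension at most $2$.

\begin{ex}
The code $\{\varnothing,1,12,123,23,3,2\}$ is a pseudoline code; the word $2$ labels the central triangle. Moving one arc across the opposite crossing replaces $2$ by $13$. The code $\{\varnothing,1,2,3\}$ is a pseudochord code without crossings.
\end{ex}

We use three elementary properties of pseudochord arrangements.
\begin{enumerate}
\item[(P1)] Three arcs cut the disc into at most seven regions, so no triple is shattered.
\item[(P2)] Two arcs cross if and only if their endpoints alternate on the circle.
\item[(P3)] Every region contains a piece of the circle or has a crossing as a corner. In a pseudoline arrangement with $n\ge2$, every region has a crossing as a corner.
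\end{enumerate}

Two words $\sigma,\tau$ are \emph{strongly separated} if there are no $i<j<l$ such that $i$ and $l$ lie in one of the sets $\sigma\sm\tau$, $\tau\sm\sigma$ while $j$ lies in the other. We need one direction of a theorem of Leclerc and Zelevinsky.

\begin{lem}[{\cite[Theorem 1.6]{LZ}}]\label{L:LZ}
Every collection of pairwise strongly separated subsets of $[n]$ is contained in a pseudoline code on $[n]$.
\end{lem}

There are $2^{\Theta(n^2)}$ pseudoline codes on $[n]$; see \cite{Knuth,FV}. Relabeling and reorienting the arcs changes the count by a factor of at most $2^nn!$, so these conventions do not affect this estimate.

\section{Chambers and shellings of pseudoline codes}\label{S:chambers}

\subsection{Chambers}

Adapting the terminology of \cite{IKR}, we call $\rho\subseteq[n]\sm\{i,j\}$ a \emph{chamber} of the pair $\{i,j\}$ in $\cC$ if the four words $\rho$, $\rho\cup i$, $\rho\cup j$, $\rho\cup\{i,j\}$ are codewords. Two chambers of $\{i,j\}$ that differ at $l$ would shatter $\{i,j,l\}$. Hence, if no triple is shattered, each pair has at most one chamber. In a pseudochord code, the chamber of a crossing pair describes the four regions around the crossing.

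We will repeatedly use the fact that \emph{a convex subset of $\R^m$ that meets all open orthants contains the origin}. Otherwise some nonzero linear function would be nonnegative on the set, and every such function is negative on an open orthant.

\begin{lem}\label{L:chamber}
Let $(\cH,X)$ be stable, with code $\cC$. Three hyperplanes meet in $X$ if and only if $\cC$ shatters the corresponding triple. If no triple is shattered and $p\in X\cap H_i\cap H_j$ with $i\ne j$, then the word of $p$ is the chamber of $\{i,j\}$.
\end{lem}

\begin{proof}
Hyperplanes that meet at a point of $X$ have independent normals, so all their sign patterns occur near that point. Conversely, if $\{i,j,l\}$ is shattered, then the image of $X$ under $(f_i,f_j,f_l)$ meets all open orthants and so contains the origin. For the last statement, only $f_i$ and $f_j$ vanish at $p$, and their four sign patterns occur near $p$.
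\end{proof}

The next lemma recognizes pseudoline codes without exhibiting any pseudolines. The \emph{initial} and \emph{final segments} of $[n]$ are the sets $\{1,\dots,j\}$ and $\{j+1,\dots,n\}$, for $0\le j\le n$.

\begin{lem}\label{L:recognize}
Let $n\ge2$, and let $f_1,\dots,f_n$ be affine functions on an open convex set $X\subseteq\R^d$. Suppose that no three of them have a common zero in $X$, and that every initial and every final segment is attained strictly in $X$. Then $(\cH,X)$ is stable, and its code is a pseudoline code.
\end{lem}

\begin{proof}
On each pair $i<j$, the segments exhibit all four sign patterns. Thus $H_i$ and $H_j$ are distinct hyperplanes that meet in $X$. As no three hyperplanes meet in $X$, the pair $(\cH,X)$ is stable. By Lemma~\ref{L:chamber}, its code $\cC$ shatters no triple, and every pair has a chamber.

On a triple $i<j<l$, the segments exhibit all patterns except $\{i,l\}$ and $\{j\}$. These two cannot both occur, so any two codewords are strongly separated. By Lemma~\ref{L:LZ}, $\cC$ is contained in a pseudoline code $\cC'$. For each pair, its chamber in $\cC$ is its unique chamber in $\cC'$. Hence $\cC$ contains the four words around every crossing of $\cC'$, and (P3) gives $\cC=\cC'$.
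\end{proof}

\subsection{Shellability}

The following proposition is not new. It is the planar case of the sweep in \cite[Section 7]{IKR}, and it also follows from \cite{CCMW}. We include the short argument.

\begin{prop}\label{P:shell}
The polar complex of a pseudoline code is shellable.
\end{prop}

\begin{proof}
Draw the arrangement as a wiring diagram \cite{Goodman}. Relabeling and reorienting do not change the isomorphism type of the polar complex, so we may assume that the regions at the left end have words $\varnothing,[1],\dots,[n]$. List these first, and then the remaining regions in the order in which a vertical line moving to the right reaches them. The facet of $[j]$ adds exactly its faces that contain $j$. A later region begins at the crossing of two wires $i$ and $j$. Its pair of signs on $\{i,j\}$ has not occurred before, whereas its neighbors across $i$ and across $j$ have. That pair of signs is therefore the unique minimal new face.
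\end{proof}

By \cite[Theorem 5]{IKR}, a pseudoline code thus has no weak bitflip local obstruction, no sphere link obstruction and no chamber obstruction. The lower bound on input dimension in \cite[Section 6.2]{IKR} is the largest $|\sigma|$ for which $\Gamma(2^\sigma)$ occurs as a link. For every pseudoline code with $n\ge2$ it equals $2$, since all pairs have chambers and no triple is shattered.

\section{The main results}\label{S:main}

Let $N(n)$ be the number of pseudoline codes on $[n]$ that are stable hyperplane codes, and let $N_d(n)$ be the number of those whose input dimension is at most $d$. Our upper bound does not require all pairs of arcs to cross.

\begin{bigthm}\label{T:upper}
Let $n\ge2$. At most $2^{O(n\log^2n)}$ pseudochord codes on $[n]$ are stable hyperplane codes. For every $d\ge1$, at most $2^{O(dn\log n)}$ of them have input dimension at most $d$. The implied constants are absolute.
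\end{bigthm}

The lower bound comes from an explicit family of networks.

\begin{bigthm}\label{T:lower}
Let $L\ge D\ge1$ and $r\ge1$ be integers, and let $n\ge2^L+(2^D-1)r$. Then
\[N_{D+2}(n)\ge r^{D\,2^{L-1}}.\]
\end{bigthm}

Both theorems are proved in Section~\ref{S:proofs}. Together they determine the order of growth in every dimension.

\begin{bigthm}\label{T:main}
There are absolute constants $c_1,c_2>0$ such that, for all $n\ge8$ and $d\ge2$,
\[c_1\min\{d,\log n\}\,n\log n\ \le\ \log N_d(n)\ \le\ c_2\min\{d,\log n\}\,n\log n.\]
In particular, $N(n)=2^{\Theta(n\log^2n)}$.
\end{bigthm}

\begin{proof}
The upper bound follows from Theorem~\ref{T:upper}. For $d\ge3$, apply Theorem~\ref{T:lower} with
\[L=\lfloor\log n\rfloor-1,\qquad m=\lfloor L/2\rfloor,\qquad r=2^m,\qquad D=\min\{d-2,m\}.\]
This is allowed because $2^L+2^Dr\le2^{L+1}\le n$. We obtain $\log N_d(n)\ge Dm\,2^{L-1}\ge Dmn/8$, where $m=\Omega(\log n)$ and $D=\Omega(\min\{d,\log n\})$.

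For $d=2$, take the relabelings of $n$ lines in general position. The unbounded regions are exactly those whose complementary word is also a codeword. So the code determines the cyclic order of the slopes up to reversal, and $N_2(n)\ge(n-1)!/2$. Finally, $N(n)=N_d(n)$ for all sufficiently large $d$.
\end{proof}

Below, \emph{almost every} means all but a proportion that tends to $0$ as $n\to\infty$.

\begin{cor}\label{C:consequences}
There are constants $d_0$ and $c_3>0$ with the following properties.
\begin{enumerate}
\item Almost every pseudoline code of input dimension at most $d_0$ is non-stretchable.
\item Among the pseudoline codes that are stable hyperplane codes, almost every one has input dimension greater than $c_3\log n$.
\item The proportion of pseudoline codes that are stable hyperplane codes is $2^{-\Theta(n^2)}$.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), take an integer $d_0>2c_2/c_1$ and compare $N_{d_0}(n)$ with $N_2(n)$. For (2), take $c_3=c_1/(2c_2)$ and compare $N(n)$ with $N_d(n)$ for $d=\lfloor c_3\log n\rfloor$. Part (3) holds because there are $2^{\Theta(n^2)}$ pseudoline codes.
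\end{proof}

\section{Discussion}\label{S:discussion}

For pseudoline codes we have the implications
\[\text{stretchable}\ \Longrightarrow\ \text{stable hyperplane code}\ \Longrightarrow\ \text{shellable polar complex},\]
and the logarithms of the sizes of the three classes have orders $n\log n$, $n\log^2n$ and $n^2$. The first order is due to Goodman and Pollack \cite{GP}. Lopsided sets that no convex set realizes go back to Lawrence \cite{Lawrence}. To our knowledge, neither the failure of the converse of the first implication nor the size of the middle class was known.

The observation of \cite[Remark 11]{CCK} rests on a point of the input set that lies on all the hyperplanes. A pseudoline code corresponds to the \emph{affine} part of a uniform oriented matroid of rank three, and provides no such point. Corollary~\ref{C:consequences}(1) shows that the affine analogue of their observation is false. In particular, non-representability of that oriented matroid does not rule out a one-layer network. Corollary~\ref{C:consequences}(2) concerns the dimension bound of \cite{IKR}, which was shown there to miss the input dimension of $\{\varnothing,1,2,3\}$ by one. On pseudoline codes the bound is always $2$, and its error is unbounded. Input dimensions of other families, such as convex geometries, are studied in \cite{CCK}. A different relaxation of stretchability, which stays in the plane and counts bends, is studied in \cite{EGSU}.

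Several ingredients of the proofs are classical. Counting configurations by sign patterns of polynomials is the method of Goodman and Pollack \cite{GP} and Alon \cite{Alon}. Balanced triangulations of a polygon are a standard tool in computational geometry \cite{geodesic}. Resolving many triple points independently is the usual way to construct many pseudoline arrangements \cite{FV}. What we add is a way to carry out such resolutions with flat hyperplanes, using a convex body whose fibers over the triple points are almost fixed in prescribed coordinates.

Two questions remain open. Our proof of Corollary~\ref{C:consequences}(1) is by counting, and we do not know whether a non-stretchable pseudoline code can have input dimension $3$. Also, the saturation at $d\approx\log n$ in Theorem~\ref{T:main} concerns only the number of codes. We do not know whether every pseudoline code that is a stable hyperplane code has input dimension $O(\log n)$.

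\section{Proofs of Theorem~\ref{T:upper} and Theorem~\ref{T:lower}}\label{S:proofs}

\subsection{The upper bounds}

We span the boundary words of the arrangement by a triangulated disc inside $X$, and show that this disc determines the code. We use two standard facts.

\begin{lem}[{see \cite[Theorem 6.2.1]{Matousek}}]\label{L:signs}
A list of $M\ge1$ real polynomials of degree at most $6$ in $K$ variables has at most $2^{O(K\log(M+1))}$ sign patterns in $\{+,0,-\}^M$.
\end{lem}

\begin{lem}[{see \cite[Chapter 3]{OM}}]\label{L:chirotope}
If $v_1,\dots,v_m$ span $\R^3$, then the signs of the determinants $\det(v_i,v_j,v_l)$ determine the set of sign vectors of $(\langle v_1,\mu\rangle,\dots,\langle v_m,\mu\rangle)$, $\mu\in\R^3$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
Let $\cC=\code(\cH,X)$ be a pseudochord code with a stable realization. Choose a pseudochord arrangement for $\cC$, and let $\tau_1,\dots,\tau_{2n}$ be the words met in one turn around the boundary circle. Cyclically consecutive words differ in exactly one neuron, so there are at most $2^nn^{2n}$ such \emph{boundary sequences}. We fix one and count the codes that have it. By (P2), the sequence determines which pairs cross. By (P3), the sequence and the chambers of the crossing pairs determine $\cC$.

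Let $Q$ be a convex polygon with vertices $1,\dots,2n$. Triangulate it by bisection: starting from the interval $[1,2n]$, an interval $[a,c]$ with $c-a\ge2$ contributes the triangle $abc$, where $b=\lfloor(a+c)/2\rfloor$, and is replaced by $[a,b]$ and $[b,c]$. For a triangle $\Delta=abc$, let $S_\Delta$ be the set of neurons that lie in some but not all of $\tau_a,\tau_b,\tau_c$. Then $|S_\Delta|\le c-a$. The intervals of one generation do not overlap, and there are at most $\lceil\log2n\rceil$ generations. Hence
\begin{equation}\label{eq:total}
\sum_\Delta|S_\Delta|\le2n\lceil\log2n\rceil.
\end{equation}

Choose points $p_a\in X$ at which the words $\tau_a$ are attained strictly. Let $F\colon Q\to X$ send $a$ to $p_a$ and be affine on each triangle. Suppose that the arcs $i$ and $j$ cross. Along each edge of $\partial Q$, at least one of $f_i\circ F$ and $f_j\circ F$ keeps a nonzero sign. Since the endpoints of the two arcs alternate, the loop $(f_i,f_j)\circ F|_{\partial Q}$ visits the four quadrants once each, in cyclic order. It winds once around the origin, so $f_i$ and $f_j$ have a common zero in $F(Q)$. By (P1) and Lemma~\ref{L:chamber}, the word of this zero is the chamber of $\{i,j\}$. Therefore \emph{the sign vectors of $(f_1,\dots,f_n)$ on $F(Q)$ determine $\cC$}.

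For each triangle $\Delta=abc$, record the signs of all $3\times3$ determinants formed from the three unit vectors and the vectors
\[\bigl(f_l(p_a),f_l(p_b),f_l(p_c)\bigr),\qquad l\in S_\Delta.\]
By Lemma~\ref{L:chirotope}, this record determines the sign vectors of $(f_l)_{l\in S_\Delta}$ on $F(\Delta)$; the unit vectors single out the nonzero $\mu$ with nonnegative entries. For $l\notin S_\Delta$, the sign of $f_l$ on $F(\Delta)$ is constant and is given by $\tau_a$. So the records of all triangles determine $\cC$.

The record of $\Delta$ is a sign pattern of at most $(n+3)^3$ polynomials of degree at most $3$ in $3|S_\Delta|$ variables. By Lemma~\ref{L:signs} it takes $2^{O(|S_\Delta|\log n)}$ values, and \eqref{eq:total} gives the first bound.

If $X\subseteq\R^d$, take instead as variables the $n(d+1)$ coefficients of the $f_l$ and the $2nd$ coordinates of the $p_a$. All the records together form a sign pattern of $O(n^4)$ polynomials of degree at most $6$ in these variables. Lemma~\ref{L:signs} gives the second bound.
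\end{proof}

\subsection{A self-similar family of chords}

The proof of Theorem~\ref{T:lower} has three steps. First, we construct straight chords, indexed by a binary tree, whose triple points accumulate near the boundary of a disc. Next, we lift the disc to a convex body in $\R^{2+D}$. Lastly, we tilt the hyperplanes above the chords so that the triple points on $D$ levels of the tree are resolved independently.

Fix $L,D,r,n$ as in the theorem. The construction depends on a parameter $\eps>0$, and all asymptotic notation in the rest of the paper refers to $\eps\to0$ with $L,D,r,n$ fixed.

Let $B$ be the disc $x^2+y^2\le y$, with center $z_0=(0,\frac12)$ and radius $\frac12$. Parametrize its boundary by
\[z(v)=\frac{(v,v^2)}{1+v^2},\qquad v\in\R\cup\{\infty\}.\]
A real M\"obius transformation of $v$ acts linearly on the homogeneous coordinates $(1:v:v^2)$. It therefore extends to a projective transformation that preserves $B$ and maps chords to chords. The map $v\mapsto-v$ extends to the reflection $x\mapsto-x$.

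A \emph{node} is a string $u$ of signs $\pm1$ of length $|u|\le L$, and a \emph{leaf} is a node of length $L$. We put $u_k=0$ for $k>|u|$. The \emph{level} of two distinct nodes $u,u'$ is the least $k$ with $u_k\ne u'_k$. For $1\le k\le L$, set
\[\alpha_k=\eps^{4^k},\qquad\beta_k=\eps^k,\qquad M_k(v)=\frac{v+\alpha_k}{1-\beta_kv},\qquad M_k^*(v)=\frac{v+\beta_k}{1-\alpha_kv}.\]
Conjugation by $v\mapsto-1/v$ takes $\pm M_k$ to $\pm M_k^*$. For a node $u$ of length $j$, let
\[G_u=(u_1M_1)\circ\dots\circ(u_jM_j),\qquad a_u=G_u(0),\qquad b_u=\bigl((u_1M_1^*)\circ\dots\circ(u_jM_j^*)\bigr)(0).\]
Then $G_u(\infty)=-1/b_u$, and both $a_u$ and $b_u$ are $o(1)$. The \emph{chord} $u$ joins the \emph{lower endpoint} $z_u=z(a_u)$, which is close to $(0,0)$, to the \emph{upper endpoint} $z_u^*=z(-1/b_u)$, which is close to $(0,1)$. It is the zero set in $B$ of the affine function
\[\ell_u(x,y)=(1-a_ub_u)x-a_u(1-y)+b_uy,\]
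because $\ell_u(z(v))=(v-a_u)(1+b_uv)/(1+v^2)$. Substitution gives
\begin{equation}\label{eq:ends}
\ell_{u'}(z_u)=(a_u-a_{u'})\frac{1+a_ub_{u'}}{1+a_u^2},\qquad
\ell_{u'}(z_u^*)=(b_{u'}-b_u)\frac{1+a_{u'}b_u}{1+b_u^2}.
\end{equation}

A \emph{mirror triple} is a triple of nodes of the form $s$, $s{+}w$, $s{-}w$. Here $s{\pm}w$ denotes $s$ followed by one sign and then by a possibly empty string $w$.

\begin{lem}\label{L:chords}
The following hold for small $\eps$.
\begin{enumerate}
\item[(a)] If $u,u'$ have level $k$, then $a_u-a_{u'}=(\kappa+o(1))\alpha_k$ and $b_u-b_{u'}=(\kappa+o(1))\beta_k$, where $\kappa=u_1\cdots u_{k-1}(u_k-u'_k)\ne0$.
\item[(b)] These two chords cross at $z_u+\gamma(z_u^*-z_u)$, where $\gamma=(1+o(1))\alpha_k/\beta_k$. In particular, every crossing has $y=o(1)$.
\item[(c)] Three distinct chords share a point if and only if they form a mirror triple.
\item[(d)] For a mirror triple, $\ell_s=\theta_+\ell_{s+w}+\theta_-\ell_{s-w}$ with $\theta_\pm=\frac12+o(1)$.
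\end{enumerate}
\end{lem}

\begin{proof}
(a) The maps $M_j$ and $M_j^*$ tend to the identity, with their derivatives, uniformly on bounded intervals. The factors of $G_u$ with index at least $k$ send $0$ to $u_k\alpha_k+o(\alpha_k)$, and likewise for $u'$. The first $k-1$ factors are common to $G_u$ and $G_{u'}$, and their composition has derivative $u_1\cdots u_{k-1}+o(1)$ near $0$. The same argument applies to $b_u-b_{u'}$.

(b) By (a) and \eqref{eq:ends}, $\ell_{u'}$ takes the values $(\kappa+o(1))\alpha_k$ and $-(\kappa+o(1))\beta_k$ at the two endpoints of $u$. Also $\alpha_k/\beta_k=\eps^{4^k-k}\to0$.

(c) We have $G_{s\pm w}=G_s\circ(\pm M_k)\circ G'$, where $k=|s|+1$ and $G'$ is the same for both signs. Hence the conjugate of the reflection $x\mapsto-x$ by $G_s$ exchanges the chords $s{+}w$ and $s{-}w$. It fixes the chord $s$ pointwise, so a mirror triple is concurrent.

Conversely, the exponents $4^k-k$ are distinct. By (b), the three pairs in a concurrent triple must therefore have the same level $k$. The three nodes then share a prefix $s$ of length $k-1$ and have $k$-th letters $0,+1,-1$. So they are $s$, $s{+}w$ and $s{-}w'$ for some $w,w'$. If $w\ne w'$, then $s$, $s{+}w$, $s{+}w'$ is also a concurrent triple. This is impossible, since its last two nodes have level greater than $k$.

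(d) The coefficients exist because the three lines are distinct and concurrent. Evaluating at $z_s$ and using (a) and \eqref{eq:ends} gives $\theta_+=(1+o(1))\theta_-$. Comparing the coefficients of $x$ then gives $\theta_\pm=\frac12+o(1)$.
\end{proof}

\subsection{Lifting the disc}

For a point $p\in\partial B$, call a leaf $u$ \emph{nearest} to $p$ if it minimizes $|p-z_u|$ among all leaves. Define
\[P=\operatorname{conv}\bigl\{(p,u_1,\dots,u_D)\ \big|\ p\in\partial B,\ u\text{ is a leaf nearest to }p\bigr\}\subseteq B\times[-1,1]^D.\]
The generating set is compact, hence so is $P$. We write the points of $\R^{2+D}$ as $(x,y,\xi_1,\dots,\xi_D)$. Above a triple point, the body $P$ almost determines the first few of the new coordinates.

\begin{lem}\label{L:pinned}
Let $q$ be the common point of a mirror triple $s,s{+}w,s{-}w$, and suppose that $k=|s|+1\le D$. Then $\xi_j=s_j+o(1)$ for all $j<k$, uniformly over the points $(q,\xi)\in P$.
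\end{lem}

\begin{proof}
We may assume $k\ge2$. Near $0$ we have $|z(v)-z(v')|=(1+o(1))|v-v'|$. By Lemma~\ref{L:chords}(a), the leaves that begin with $s$ have their lower endpoints within $O(\alpha_k)$ of $z_s$. All other leaves have theirs at distance at least $(2-o(1))\alpha_{k-1}$ from $z_s$. So if $|p-z_s|\le\alpha_{k-1}/2$, then every leaf nearest to $p$ begins with $s$.

Write $(q,\xi)$ as a convex combination of generators of $P$, with weights $\mu_i$ and base points $p_i\in\partial B$. Every $p\in\partial B$ satisfies $|p-z_s|^2=2\langle z_s-p,\,z_s-z_0\rangle$, and the right side is affine in $p$. Thus, by Lemma~\ref{L:chords}(b),
\[\sum_i\mu_i|p_i-z_s|^2=2\langle z_s-q,\,z_s-z_0\rangle\le|q-z_s|=O(\alpha_k/\beta_k).\]
The total weight of the generators with $|p_i-z_s|>\alpha_{k-1}/2$ is therefore
\[O\Bigl(\frac{\alpha_k}{\beta_k\alpha_{k-1}^2}\Bigr)=O\bigl(\eps^{\,2\cdot4^{k-1}-k}\bigr)=o(1).\]
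All the other generators have $\xi_j=s_j$ for $j<k$.
\end{proof}

\subsection{The neurons}

Call a node of length less than $D$ a \emph{ruler}. Each leaf carries one neuron, and each ruler $s$ carries neurons $(s,c)$ for $c=1,\dots,r$. This accounts for $2^L+(2^D-1)r$ neurons. We reach exactly $n$ by letting $c$ run further for the empty ruler; thus always $c\le n$. The other nodes carry no neurons.

The information to be stored is a list $t=(t_1,\dots,t_D)$ of functions
\[t_j\colon\{\pm1\}^L\to\bigl\{\tfrac12,\tfrac32,\dots,r-\tfrac12\bigr\},\qquad t_j(u)\text{ independent of }u_j.\]
There are $r^{D\,2^{L-1}}$ such lists. Put $\eta=1/(20n)$ and $g_c(y)=c-(2c+c^2/n)y$. Then $|g_c|\le2n$ on $[0,1]$, and
\begin{equation}\label{eq:g}
g_{c'}(y)-g_c(y)=(c'-c)\Bigl(1-\Bigl(2+\frac{c+c'}n\Bigr)y\Bigr).
\end{equation}
For $\delta>0$, define affine functions on $\R^{2+D}$ by
\begin{align*}
f_u&=\ell_u(x,y)+\delta\sum_{j=1}^D\eta^j\,t_j(u)\,(1-u_j\xi_j)&&\text{for a leaf }u,\\
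f_{s,c}&=\ell_s(x,y)+\delta\,\eta^{|s|+1}g_c(y)&&\text{for a ruler }s.
\end{align*}

Consider a mirror triple $s,s{+}w,s{-}w$ all of whose nodes carry neurons. Then $s$ is a ruler, and the nodes $s{\pm}w$ are both leaves or both rulers. Let $k=|s|+1$, let $f_\pm$ be the function of any neuron of $s{\pm}w$, and let $(s,c)$ be any neuron of $s$. By Lemma~\ref{L:chords}(d),
\begin{equation}\label{eq:e}
\theta_+f_++\theta_-f_--f_{s,c}=\delta\,\eta^k\,e
\end{equation}
for an affine function $e$ that does not depend on $\delta$. Put $T=t_k(s{+}w)=t_k(s{-}w)$ in the case of leaves, and $T=0$ in the case of rulers. In both cases $|T-c|\ge\frac12$.

\begin{lem}\label{L:read}
Let $q$ be the common point of the mirror triple. For small $\eps$, we have $|e-(T-c)|<\frac14$ at every point $(q,\xi)\in P$.
\end{lem}

\begin{proof}
At $q$ we have $g_c(y)=c+o(1)$, by Lemma~\ref{L:chords}(b). If the nodes $s{\pm}w$ are rulers, then they have length at least $k$. The rest of $e$ then has absolute value at most $2n\eta+o(1)=\frac1{10}+o(1)$.

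Suppose that $u=s{+}w$ and $u'=s{-}w$ are leaves. Then
\[e=\sum_{j=1}^D\eta^{j-k}\Bigl[\theta_+t_j(u)(1-u_j\xi_j)+\theta_-t_j(u')(1-u'_j\xi_j)\Bigr]-g_c(y).\]
For $j<k$ we have $u_j=u'_j=s_j$, so these terms are $o(1)$ by Lemma~\ref{L:pinned}; recall that $\eta$ is fixed. The term $j=k$ equals
\[\theta_+T(1-\xi_k)+\theta_-T(1+\xi_k)=T+o(1),\]
whatever the value of $\xi_k\in[-1,1]$. The terms with $j>k$ contribute at most $2n\eta/(1-\eta)+o(1)\le\frac2{19}+o(1)$ in absolute value.
\end{proof}

We now fix $\eps$ so small that Lemmas~\ref{L:chords} and \ref{L:read} hold for all of the finitely many lists $t$. We also require that all lower endpoints and all crossings have $y<\frac14$, and that all upper endpoints have $y>\frac12$. This fixes $P$, and only $\delta$ remains to be chosen.

\begin{lem}\label{L:notriple}
For small $\delta$, no three of the $n$ functions have a common zero in $P$.
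\end{lem}

\begin{proof}
Otherwise, some three neurons have common zeros in $P$ along a sequence $\delta\to0$. By compactness, we may assume that these zeros converge to a point $(q,\xi)\in P$. Then $q$ lies on the chords of all three neurons.

If the neurons belong to three distinct nodes, then these form a mirror triple by Lemma~\ref{L:chords}(c). By \eqref{eq:e}, the function $e$ vanishes at each of the common zeros, hence at $(q,\xi)$. This contradicts Lemma~\ref{L:read}.

If two of the neurons are $(s,c)$ and $(s,c')$, then \eqref{eq:g} shows that every common zero has
\[y=\frac1{2+(c+c')/n}>\frac14.\]
The third neuron cannot belong to another node, since $q$ would be a crossing with $y>\frac14$. Nor can it be $(s,c'')$, since this would force $c+c'=c+c''$.
\end{proof}

Order the nodes by increasing $a_u$. By Lemma~\ref{L:chords}(a), this is also their order by increasing $b_u$. Order the neurons according to their nodes, and within a ruler by decreasing $c$. This identifies the neurons with $[n]$, independently of $t$.

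\begin{lem}\label{L:segments}
For small $\delta$, every initial and every final segment is attained strictly in $P$.
\end{lem}

\begin{proof}
Let $u$ be a node that carries neurons. Choose points of $\partial B$ just before and just after $z_u$, in the direction of increasing $v$, both with $y<\frac14$. By \eqref{eq:ends}, if they are close enough to $z_u$, then at the first point $\ell_{u'}$ is positive for $u'<u$ and negative for $u'\ge u$. At the second point only the sign of $\ell_u$ has changed. Lift both points to $P$. For small $\delta$, each neuron has the sign of its chord at both lifts.

Along the segment between the lifts, the neurons of the other nodes keep their signs, while those of $u$ change from negative to positive. If $u$ is a ruler, then $f_{u,c}$ is strictly increasing in $c$ at every point of the segment, by \eqref{eq:g}. So these neurons become positive one at a time, in order of decreasing $c$. As $u$ varies, we obtain all initial segments.

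Now do the same near $z_u^*$, with $y>\frac12$. By \eqref{eq:ends}, the other nodes with $\ell_{u'}>0$ are those with $u'>u$, and the neurons of $u$ change from positive to negative. If $u$ is a ruler, then $f_{u,c}$ is now strictly decreasing in $c$, so they again change in order of decreasing $c$. This gives all final segments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
Fix $t$, and take $\delta$ small. Since $P$ is compact, Lemma~\ref{L:notriple} remains true in some open convex neighborhood $X\subseteq\R^{2+D}$ of $P$. By Lemmas~\ref{L:segments} and \ref{L:recognize}, the $n$ hyperplanes and $X$ form a stable pair whose code $\cC_t$ is a pseudoline code. It remains to show that $\cC_t$ determines $t$.

Let $k\le D$, and let $u=s{+}w$ and $u'=s{-}w$ be leaves with $|s|=k-1$. By Lemma~\ref{L:segments}, the functions $f_u$ and $f_{u'}$ take all four strict sign patterns on $P$, so they have a common zero $p\in P$. As $\delta\to0$, all such zeros approach the fiber of $P$ over the crossing of the chords $u$ and $u'$. By Lemma~\ref{L:read} and compactness, we may therefore choose $\delta$ so small that, for every $c\le r$, the corresponding function $e$ has the sign of $t_k(u)-c$ at $p$. There are finitely many pairs $u,u'$, so one $\delta$ serves for all of them.

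By \eqref{eq:e}, we have $f_{s,c}(p)=-\delta\eta^ke(p)$. Lemma~\ref{L:chamber} now shows that, for $1\le c\le r$,
\[(s,c)\text{ lies in the chamber of }\{u,u'\}\text{ in }\cC_t\quad\Longleftrightarrow\quad c>t_k(u).\]
The chamber depends only on the code, so $\cC_t$ determines $t_k(u)$ for every $k\le D$ and every leaf $u$. Hence the $r^{D\,2^{L-1}}$ lists $t$ give distinct pseudoline codes, each of input dimension at most $D+2$.
\end{proof}

\end{document}
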